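# THE DEGREE OF DIRECT ESTIMATES OF THE MODE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Call an estimate of the mode direct, of degree $D$, if it is a ratio of two polynomials of degree at most $D$ in the order statistics. The minimax risk of such estimates is found, up to constant factors, for two scales of unimodal densities on the unit interval that are bounded away from zero and have bounded slope. At a quadratic peak with $s\ge2$ bounded derivatives, the optimal rate is attainable exactly when $D$ is at least of order $n^{1/(2s+1)}$. For peaks with flatness of order up to $\beta>2$, the critical degree is $n^{1/(2\beta+1)}\log n$, and it is reached by changing the weights in Grenander's estimate. Finally, when monotonicity is dropped and the permitted slope is large compared with the degree, Grenander's parameter $M_{p+1}$ is shown to be, in order of magnitude, the best rational approximation of its degree to the mode.

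**1. Introduction.** Grenander [5] asked whether the mode $M$ of a density $f$ can be estimated well by an analytical expression in the order statistics $x_1<\dots<x_n$, with no search for a maximum. He proposed

$$M^*_{p,k}=\frac{\frac12\sum_\nu (x_{\nu+k}+x_\nu)(x_{\nu+k}-x_\nu)^{-p}}{\sum_\nu (x_{\nu+k}-x_\nu)^{-p}}$$

and proved, for $1<p<k$ and under regularity conditions, that it converges to $M_{p+1}=\int xf^{p+1}/\int f^{p+1}$. Hall [6] let $p$ and $k$ grow and obtained the rate $n^{-2/7}$ for the mode itself, with $p$ of order $n^{2/7}$; see the survey [4]. For unrestricted estimates the optimal rates are well understood, and we refer to [1], [7], [10] and [12].

These results do not say how complicated a good expression has to be, and that is the problem treated here. For integer $p$, clearing denominators in $M^*_{p,k}$ gives a rational function of degree about $p(n-k)$, which is of order $n^{9/7}$ with Hall's choice. We shall see that, for densities with three bounded derivatives, degree of order $n^{1/7}$ is necessary and sufficient for Hall's rate.

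For $\beta\ge2$ let $\mathcal F_\beta$ consist of the continuously differentiable densities on $[0,1]$ with $|f'|\le1$ and a mode $M\in[\frac14,\frac34]$ such that

$$f'(x)\operatorname{sgn}(M-x)\ge\kappa|x-M|^{\beta-1}.$$

Necessarily $\frac12\le f\le\frac32$. For an integer $s\ge2$ let $\mathcal S_s$ consist of the members of $\mathcal F_2$ whose derivatives of orders $1,\dots,s$ are continuous and bounded by 1. The number $\kappa>0$ is fixed and sufficiently small in terms of $\beta$ and $s$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\beta,s,\kappa$.

For $D\ge2$ put

$$R(n,D)=\inf_T\sup_f E|T-M|,$$

where $T=P(x_1,\dots,x_n)/Q(x_1,\dots,x_n)$ and $P,Q$ are real polynomials of total degree at most $D$. Their coefficients are arbitrary and may depend on $n$ and on the class. Let $R_0(n,D)$ be the same quantity with $Q=1$. Sections 2 to 4 establish the following orders of magnitude.

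| Class | $R(n,D)$ | $R_0(n,D)$ |
|---|---|---|
| $\mathcal S_s$ | $n^{-(s-1)/(2s+1)}+D^{-(s-1)}$ | the same |
| $\mathcal F_2$ | $n^{-1/5}+D^{-1}$ | the same |
| $\mathcal F_\beta,\ \beta>2$ | $n^{-1/(2\beta+1)}+D^{-1}\log D$ | $n^{-1/(2\beta+1)}+D^{-1/(\beta-1)}$ |

Thus division does not improve the order of the risk at a quadratic peak. At flatter peaks it makes the order of the second term independent of the flatness. Section 5 gives a lower bound for expressions with non-rational operations, such as fractional powers. Section 6 returns to the parameter $M_{p+1}$.

We know of no earlier lower bounds on the degree of estimates of the mode. Polynomial estimates of restricted degree have been studied in high-dimensional problems, by different methods; see [11]. Several of our tools are borrowed. The integral inequality of Section 2 and the geometrically spaced factors of Section 3 come from Newman's work on $|x|$ [8]. The use of such factors in place of comparisons goes back to [3]. The argument of Section 6 adapts those of Beigel [2] and of Nisan and Szegedy [9] for Boolean functions.

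**2. Lower bounds.** As in [5], write $x_\nu=G(z_\nu)$, where $G=F^{-1}$ and $z=(z_1,\dots,z_n)$ is an ordered uniform sample. With $g=G'$ and $\psi=G''$ we have

$$f(G(u))=1/g(u),\qquad f'(G(u))=-\psi(u)/g(u)^3. \tag{1}$$

So $M=G(u^*)$, where $u^*$ is the zero of $\psi$. The observation behind all the bounds of this section is that, for fixed $z$, the sample is a linear function of $G$.

Let $\varphi$ be continuous on $[0,1]$, with

$$|\varphi(u)-u|\le\tfrac1{100},\qquad \varphi(u)-\varphi(v)\ge\tfrac12(u-v)^{\beta-1}\quad(u>v). \tag{2}$$

Fix a small constant $a\le\frac1{100}$. For $\frac13\le\theta\le\frac23$ define $G_\theta$ by

$$G_\theta''=a(\varphi-\theta),\qquad G_\theta(0)=0,\quad G_\theta(1)=1.$$

Then $|G_\theta'-1|\le a$, and $G_\theta$ depends on $\theta$ only through the term $\frac12a\theta u(1-u)$. By (1) and (2) the corresponding density $f_\theta$ belongs to $\mathcal F_\beta$, and $u^*=\varphi^{-1}(\theta)$. Suppose also that the derivatives of $\varphi$ of orders $1,\dots,s-1$ are continuous and bounded by 2. Differentiation of (1) then shows that the first $s$ derivatives of $f_\theta$ are $O(a)$.

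Let $\bar G_\theta$ be the function obtained when $\varphi(u)=u$. Its mode $\mu(\theta)=\bar G_\theta(\theta)$ is a cubic polynomial in $\theta$. If $\Phi(u)=\int_0^u(\varphi(v)-v)\,dv$, then

$$G_\theta(u)-\bar G_\theta(u)=a\Big(\int_0^u\Phi-u\int_0^1\Phi\Big).$$

This gives

LEMMA 1. *Under* (2) *we have* $f_\theta\in\mathcal F_\beta$. *If* $\beta=2$ *and the above bounds on the derivatives of* $\varphi$ *hold, then* $f_\theta\in\mathcal S_s$. *The mode satisfies*

$$M-\mu(\theta)=\bar G_\theta(u^*)-\bar G_\theta(\theta)+O(\sup|\Phi|),\qquad |\bar G'_\theta-1|\le\tfrac1{100}. \tag{3}$$

*For fixed* $z$, *the numerator and denominator of an estimate of degree* $D$ *are polynomials in* $\theta$ *of degree at most* $D$.

Consider first $\mathcal S_s$. For small $h$ take

$$\varphi(u)=u+\rho\sin(u/h),\qquad \rho=\tfrac12h^{s-1},$$

and let $\theta_j=\varphi((j+\frac12)\pi h)$, keeping the values that lie in $[\frac13,\frac23]$. At $\theta_j$ we have $u^*-\theta_j=(-1)^{j+1}\rho$, while $\Phi=O(\rho h)$. By (3), the differences $M-\mu(\theta_j)$ alternate in sign and exceed $\rho/2$ in modulus.

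Fix $z$, and say that $T$ succeeds at $\theta$ if $Q\ne0$ and $|T-M|<\rho/2$. If $T$ succeeds at two consecutive $\theta_j$, the polynomial $(P-\mu Q)Q$ changes sign between them. This can happen at most $2D+3$ times. With $h=c/D$ there are at least $4D+6$ disjoint consecutive pairs, so $T$ fails at a quarter or more of their members. Averaging over $z$, we find a $\theta_j$ for which

$$\Pr(|T-M|\ge cD^{-(s-1)})\ge\tfrac14. \tag{4}$$

Now let $\beta>2$. Here we can make the mode almost jump as $\theta$ varies, and a jump is more costly than a change of sign. Let $\varphi_0$ be the continuous staircase that equals $jh$ on $|u-jh|\le h/4$, for every integer $j$, and has slope 2 elsewhere. Put

$$\varphi(u)=(1-\lambda)\varphi_0(u)+\lambda u,\qquad\lambda=h^{\beta-2}.$$

Then $|\varphi(u)-u|\le h/4$ and $\Phi=O(h^2)$. The increment $\varphi(u)-\varphi(v)$ is at least $\lambda(u-v)$ when $0<u-v\le h$, and at least $(u-v)/2$ when $u-v\ge h$. Hence (2) holds.

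Let $\lambda h\le t\le\sqrt\lambda\,h$. At $\theta=jh+t$ we have $u^*\ge jh+h/4$, so that $h/4-t\le u^*-\theta\le h/4$. The situation at $jh-t$ is symmetric. For small $h$, (3) gives

$$\tfrac15\le\pm\frac{M-\mu(\theta)}h\le\tfrac13\qquad\text{at }\theta=jh\pm t. \tag{5}$$

We use the indices $j$ with $0.4\le jh\le0.6$.

Fix $z$ again, and let success now mean $Q\neq0$ and $|T-M|<h/10$. If there is any success, then $r(\theta)=1+(T-\mu(\theta))/h$ is a nonzero rational function with at most $2D+3$ zeros and poles $\omega$, counted with multiplicity. Success at both $jh+t$ and $jh-t$ implies $r(jh+t)\ge1.1$ and $0.5\le r(jh-t)\le0.9$. Therefore

$$\frac16\le\log\frac{r(jh+t)}{r(jh-t)}\le\sum_\omega\log\frac{t+|\omega-jh|}{\big|t-|\omega-jh|\big|}. \tag{6}$$

We integrate the right side against $dt/t$ over $[\lambda h,\sqrt\lambda h]$ and sum over $j$. For each $\omega$ at most two indices have $|\omega-jh|<h$. For these we use

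$$\int_0^\infty\log\frac{t+b}{|t-b|}\,\frac{dt}t\le\frac{\pi^2}2,\qquad b\ge0.$$

For every other index the logarithm is at most $3t/|\omega-jh|$. These indices together contribute $O(\sqrt\lambda\log(1/h))=O(1)$.

By (6), the pairs $(j,t)$ with two successes therefore have measure at most $CD$. The measure of all pairs is of order $h^{-1}\log(1/h)$. If $h=cD^{-1}\log D$ with $c$ small, at most half of them carry two successes. Choose $(j,t)$ from the normalized measure, choose the sign at random, and average over $z$. This produces a $\theta$ for which

$$\Pr(|T-M|\ge cD^{-1}\log D)\ge\tfrac14. \tag{7}$$

The same staircase gives more when $T$ is a polynomial. Suppose that its risk is below $h/10$ for all $\theta\in[\frac13,\frac23]$. Then $E_\theta T-\mu(\theta)$ is a polynomial of degree at most $D+3$, bounded by $h$ on this interval. By Bernstein's inequality its derivative is $O(Dh)$ near $\frac12$. By (5) it increases by at least $h/5$ between $jh-\lambda h$ and $jh+\lambda h$. Hence $Dh^{\beta-1}\ge c$. Taking $h$ to be a small multiple of $D^{-1/(\beta-1)}$ gives a contradiction, and so $R_0(n,D)\ge cD^{-1/(\beta-1)}$.

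The terms involving $n$ follow from the usual two-point argument, which we recall because our classes differ slightly from those in the literature. Let $f_0(x)=C_0-|x-\frac12|^\beta/(2\beta)$, with $\beta=2$ in the case of $\mathcal S_s$. Let $f_1$ be proportional to

$$f_0\big(x-\rho\chi((x-\tfrac12)/h)\big),$$

where $\chi$ is smooth, supported in $(-1,1)$, and equal to 1 on $[-\frac12,\frac12]$. For $\mathcal F_\beta$ take $h=\frac14n^{-1/(2\beta+1)}$ and $\rho=ch$. For $\mathcal S_s$ take $h=\frac14n^{-1/(2s+1)}$ and $\rho=ch^{s-1}$. Both densities are in the class, their modes differ by $\rho$, and their chi-square divergence is $O(\rho^2h^{2\beta-1})=O(1/n)$. Every estimate thus has risk at least $c\rho$ at one of them. Collecting these bounds we obtain

THEOREM 1. *For all* $n\ge1$ *and* $D\ge2$,

$$R(n,D)\ge c\big(n^{-(s-1)/(2s+1)}+D^{-(s-1)}\big)\quad\text{on }\mathcal S_s.$$

*On* $\mathcal F_\beta$ *with* $\beta>2$,

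$$R(n,D)\ge c\big(n^{-1/(2\beta+1)}+D^{-1}\log D\big),\qquad R_0(n,D)\ge c\big(n^{-1/(2\beta+1)}+D^{-1/(\beta-1)}\big).$$

Since (4) and (7) are statements about probabilities, they cannot be escaped by truncating $T$ to $[0,1]$. Moreover, the densities used for (4) are analytic, finite in number, and independent of $n$. A sequence of direct estimates that is consistent at every analytic member of $\mathcal S_s$ must therefore have degrees tending to infinity.

**3. A modified weighted average.** Let $N=\lfloor n/k\rfloor$. For $1\le j\le N-1$, let $d_j$ be the length and $m_j$ the midpoint of $[x_{jk},x_{(j+1)k}]$. Neighbouring lengths are compared through

$$y_j=\frac{d_{j-1}-d_j}{d_{j-1}+d_j},\qquad 2\le j\le N-1.$$

Given a polynomial $A$ that is positive on $(-1,1)$, define

$$w_j=\prod_{i\le j}A(y_i)\prod_{i>j}A(-y_i),\qquad T=\frac{\sum_j w_jm_j}{\sum_j w_j}. \tag{8}$$

Then $w_j/w_{j-1}=A(y_j)/A(-y_j)$. The choice $A(y)=(1+y)^p$ makes $w_j$ proportional to $d_j^{-p}$, which gives Grenander's estimate computed from non-overlapping spacings. We take instead

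$$A(y)=\prod_{l=0}^{L}\big(y^2+2^{-l}y+4^{-l}\big). \tag{9}$$

For $y\ge0$, each factor is at least as large at $y$ as at $-y$. The $l$th factor is at least $7/3$ times as large when $2^{-l-1}\le y\le2^{-l}$. Consequently

$$A(y)\ge2A(-y)\qquad\text{for }2^{-L}\le y\le1. \tag{10}$$

The power $(1+y)^p$ has this property only when $p$ is at least of order $2^L$. After multiplication by $\prod_i(d_{i-1}+d_i)^{2L+2}$, the estimate (8), (9) has degree at most $2(L+1)N$.

We need three standard facts about the uniform sample. Each $z_\nu$, and each difference of two of them, has a beta distribution. If its mean is $b$, its fourth central moment is $O((b/n)^2)$. It deviates from $b$ by more than $t$ with probability at most $C\exp(-cnt^2/(b+t))$. Finally, $Z=\max_\nu|z_\nu-\nu/(n+1)|$ has expectation $O(n^{-1/2})$.

Let $f\in\mathcal F_\beta$. By (1),

$$\tfrac18\le u^*\le\tfrac78,\quad \tfrac23\le g\le2,\quad|\psi|\le8,\quad\psi(u)\operatorname{sgn}(u-u^*)\ge c|u-u^*|^{\beta-1}. \tag{11}$$

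Put $h=k/(n+1)$ and suppose that $h$ is small and at least $n^{-1/(2\beta+1)}$. Take $L=\lceil(\beta+1)\log_2(1/h)\rceil$. Write $\tau_j=|jh-u^*|$ and $e_j=z_{(j+1)k}-z_{jk}$. For $2\le j\le N-1$ with $\tau_j\ge4h$, let $\Omega_j$ be the event

$$|z_{jk}-jh|\le\tau_j/8,\qquad |e_i/h-1|\le\eta h\tau_j^{\beta-1}\quad(i=j-1,j),$$

where $\eta$ is a small constant. The fourth moments and the inequality $nh^{2\beta+1}\ge1$ give

$$\Pr(\Omega_j^c)\le C(n\tau_j^2)^{-2}+C(nh^3\tau_j^{2\beta-2})^{-2}\le C(h/\tau_j)^4. \tag{12}$$

Suppose that $\Omega_j$ occurs and $jh<u^*$. The interval $[z_{(j-1)k},z_{(j+1)k}]$ then lies to the left of $u^*-\tau_j/2$, so $g'\le-c\tau_j^{\beta-1}$ on it. Now $d_i/e_i$ is the mean of $g$ over $[z_{ik},z_{(i+1)k}]$, and the centres of the two intervals concerned are at least $h/2$ apart. Hence

$$d_{j-1}/e_{j-1}-d_j/e_j\ge ch\tau_j^{\beta-1}.$$

For small $\eta$ it follows that $y_j\ge ch^\beta\ge2^{-L}$, and (10) gives $w_j\ge2w_{j-1}$. In the same way, $\Omega_j$ implies $w_j\le w_{j-1}/2$ when $jh>u^*$.

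Let $\tau$ be the maximum of $4h$ and those $\tau_j$ for which $\Omega_j$ fails. By (12),

$$E\tau\le4h+\sum_j\tau_j\Pr(\Omega_j^c)\le Ch.$$

Beyond distance $\tau$ from $u^*$, the weights are at least halved at each step outwards. Thus $\sum w_j\tau_j/\sum w_j\le\tau+Ch$. Since $|m_j-M|\le2(\tau_j+h+Z)$, we conclude that

$$E|T-M|\le Ch. \tag{13}$$

The degree is $O(h^{-1}\log(1/h))$. Given $D$, choose $k$ so that $h$ is a sufficiently large multiple of $n^{-1/(2\beta+1)}+D^{-1}\log D$. If this quantity is not small, the trivial estimate $x_1$ already has the required order of risk. Together with Theorem 1, this proves

THEOREM 2. *On* $\mathcal F_\beta$ *with* $\beta>2$,

$$R(n,D)\asymp n^{-1/(2\beta+1)}+D^{-1}\log D.$$

*When the right side is small, it is attained by the weighted average* (8), (9), *which has positive weights and is equivariant under changes of location and scale. The rate* $n^{-1/(2\beta+1)}$ *is attainable if and only if* $D$ *is at least of order* $n^{1/(2\beta+1)}\log n$.

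**4. Polynomial estimates.** The remaining upper bounds come from the identity

$$M=G(0.1)+\int_{0.1}^{0.9}g(u)\,1\{\psi(u)<0\}\,du.$$

We first replace the indicator by a polynomial of some degree $q$. Let $J$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals 1 near the origin. Put $J_q(t)=qJ(qt)$. The convolution of $J_q$ with $1\{\sin t>0\}$ is a trigonometric polynomial of degree at most $q$, invariant under $t\mapsto\pi-t$. It therefore equals $H(\sin t)$ for a polynomial $H$ of degree at most $q$. For every fixed $l$, the decay of $J$ gives

$$|H(y)-1\{y>0\}|+q^{-1}|H'(y)|\le C_l(1+q|y|)^{-l},\qquad|y|\le1. \tag{14}$$

For the derivative on $|y|\ge\frac12$ we have used Markov's inequality, applied to $H$ or $H-1$.

Let $W$ be supported in $(-\frac12,\frac12)$ and have bounded continuous derivatives of orders $0,\dots,j$. Let $U$ be a primitive of $W(\sin t)\cos t\,1\{|t|<\pi/2\}$. Moving the convolution onto $U'$ gives

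$$\int W(y)\big[H(y)-1\{y>0\}\big]dy=\sum_{i\in\mathbb Z}(-1)^{i+1}(J_q*U-U)(i\pi)=O(q^{-j-1}). \tag{15}$$

Indeed, the term $i=0$ is bounded by Taylor's formula, since all moments of $J$ of positive order vanish. The other terms are negligible because $U$ is constant on each side of $[-\pi/6,\pi/6]$.

Next we smooth the sample quantile function $G_n(v)=x_{\lceil nv\rceil}$. Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$, and put $K_h(v)=h^{-1}K(v/h)$. Define $\hat G=K_h*G_n$, $\hat g=\hat G'$ and $\hat\psi=\hat G''$. These are linear in the order statistics. With $B=8\int|K|+1$, the estimate

$$T=\hat G(0.1)+\int_{0.1}^{0.9}\hat g(u)\,H(-\hat\psi(u)/B)\,du$$

is a polynomial of degree at most $q+1$. It satisfies

$$T-\hat G(u^*)=\int_{0.1}^{0.9}\hat g(u)\big[H(-\hat\psi(u)/B)-1\{u<u^*\}\big]du. \tag{16}$$

We take $h$ small and make one of two choices.

(a) For $\mathcal F_\beta$ with $\beta\ge2$: $K\ge0$, $h\ge n^{-1/(2\beta+1)}$ and $q=\lceil h^{1-\beta}\rceil$.

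(b) For $\mathcal S_s$ with $s\ge3$: the moments of $K$ of orders $1,\dots,s$ vanish, $h\ge n^{-1/(2s+1)}$ and $q=\lceil1/h\rceil$.

Put $\sigma=(nh^3)^{-1/2}$. Then $\sigma\le h^{\beta-1}$ in case (a) and $\sigma\le h^{s-1}$ in case (b). In both cases $\sigma\le n^{-1/5}$ and $q\le2/\sigma$.

Let $\zeta(v)=z_{\lceil nv\rceil}-v$ and $\Delta(v)=G(v+\zeta(v))-G(v)$. Extend $G$ beyond $[0,1]$ along its tangents. By (11), for $|v-u|\le h$,

$$|\Delta(v)-\Delta(u)|\le2|\zeta(v)-\zeta(u)|+8h|\zeta(u)|.$$

Since $K'$ and $K''$ have integral zero,

$$|\hat G^{(i)}(u)-K_h*G^{(i)}(u)|\le Ch^{-i-1}\int_{u-h}^{u+h}|\Delta(v)-\Delta(u)|\,dv,\qquad i=1,2. \tag{17}$$

The moment bounds of Section 3 now give, for each $u$ and in the $L^4$ norm of random variables,

$$\|\hat g(u)-K_h*g(u)\|_4\le Ch\sigma,\qquad\|\hat\psi(u)-K_h*\psi(u)\|_4\le C\sigma. \tag{18}$$

Also $E|\hat G(u^*)-M|$ is $O(h)$ in case (a), and $O(n^{-1/2}+h^{s+1})=O(h^{s-1})$ in case (b).

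Because $H$ is large outside $[-1,1]$, rare samples need attention. Let $\Omega$ be the event that $|\zeta|\le ch$ everywhere and $|\zeta(v)-\zeta(u)|\le ch^2$ whenever $|v-u|\le h$. For small $c$, (17) gives $|\hat\psi|\le B$ and $|\hat g|\le C$ on $\Omega$. The exponential bound for beta variables gives $\Pr(\Omega^c)\le Cn^2e^{-c/\sigma^2}$. For every sample we have $|\hat g|+|\hat\psi|\le Ch^{-2}$, so Chebyshev's bound on the growth of polynomials gives $|T|\le(Cn)^{Cq}$. As $q\le2/\sigma$ and $1/\sigma\ge n^{1/5}$, the contribution of $\Omega^c$ to the risk is $O(1/n)$. It remains to bound (16) on $\Omega$.

In case (a), let $\tau=|u-u^*|\ge2h$. By (11), $K_h*\psi(u)$ has the sign of $u-u^*$ and modulus at least $c\tau^{\beta-1}$. By (18), the same holds for $\hat\psi(u)$, with half the constant, except with probability $O((h/\tau)^{2\beta-2})$. Using (14) with $l=2$, we see that the integrand in (16) has expected modulus $O((h/\tau)^{2\beta-2})$ on $\Omega$. It is bounded for $\tau<2h$. The risk is therefore $O(h)$.

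In case (b), (18) and the vanishing moments of $K$ give $\|\hat g-g\|_4\le Ch^s$ and $\|\hat\psi-\psi\|_4\le Ch^{s-1}$ at each point. We may thus replace $\hat g$ by $g$ in (16). By (14), for $y,y'\in[-1,1]$,

$$|H(y')-H(y)|\le Cq|y'-y|\,(1+q|y'-y|)^2(1+q|y|)^{-2}.$$

Replacing $\hat\psi$ by $\psi$ therefore costs, in expectation, at most

$$Ch^{s-1}\int q\,(1+cq|u-u^*|)^{-2}du=O(h^{s-1}).$$

We are left with $\int g\,[H(-\psi/B)-1\{\psi<0\}]\,du$. Since $\psi'(u^*)\ge c$ and $\psi''$ is bounded, there is a neighbourhood of $u^*$, of fixed size, on which $\psi'\ge c/2$ and $|\psi|<B/2$. Split the integral by a smooth cutoff that is supported there and equals 1 near $u^*$. The outer part is $O(q^{-s})$ by (14). In the inner part substitute $y=-\psi(u)/B$. The resulting weight has $s-2$ bounded continuous derivatives, so (15) bounds this part by $Cq^{-(s-1)}$. The risk is therefore $O(h^{s-1})$.

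Now take $h$ as small as the conditions (a) or (b) and $q+1\le D$ allow, using the trivial estimate if this $h$ is not small. The classes $\mathcal S_2\subset\mathcal F_2$ are both settled by case (a) and Theorem 1. We arrive at

THEOREM 3. *On* $\mathcal S_s$, *for every integer* $s\ge2$,

$$R(n,D)\asymp R_0(n,D)\asymp n^{-(s-1)/(2s+1)}+D^{-(s-1)}.$$

*On* $\mathcal F_\beta$, *for every* $\beta\ge2$,

$$R_0(n,D)\asymp n^{-1/(2\beta+1)}+D^{-1/(\beta-1)},$$

*and* $R(n,D)$ *has this order too when* $\beta=2$.

**5. Other operations.** Grenander allowed any real power $p$, so it is natural to ask what can be said of general expressions. Suppose that $T$ is computed by linear combinations, which are free, and by $\ell$ applications of arbitrary measurable functions of one or two variables. Each argument introduces at most one new linear form in the order statistics. Thus $T$ is a function of $m\le2\ell+1$ such forms.

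Let $h=c/m$, and choose $2m$ integers $j$ with $jh\in[\frac13,\frac23]$. Apply Lemma 1 with

$$\varphi(u)=u+\rho\sum_j\xi_j\,b(u/h-j),\qquad\rho=c'h^{s-1},\quad\xi\in[-1,1]^{2m}.$$

Here $b$ is smooth, supported in $(-\frac12,\frac12)$, equal to 1 on $[-\frac14,\frac14]$, and has integral zero. For small $c'$ the densities belong to $\mathcal S_s$. At $\theta=jh$ we have $u^*=\theta-\rho\xi_j$, and (3) becomes

$$M=\mu(\theta)-\rho\,\bar G_\theta'(\theta)\,\xi_j+O(\rho h).$$

Let $\hat\xi_j$ be the value of $(\mu(\theta)-T)/(\rho\bar G'_\theta(\theta))$ at $\theta=jh$, truncated to $[-1,1]$. Then

$$|\hat\xi_j-\xi_j|\le2|T-M|/\rho+Ch. \tag{19}$$

For fixed $z$ the sample is affine in $(\theta,\xi)$. Hence the whole vector $\hat\xi$ depends on $\xi$ through $m$ linear forms, and is constant on the translates of an $m$-dimensional subspace $V$. Consider the set of $\xi$ in the cube with $\|\hat\xi-\xi\|_2\le\eta\sqrt m$. It meets each translate of $V$ within a ball of radius $\eta\sqrt m$, and its projection on $V^\perp$ lies in a ball of radius $\sqrt{2m}$. Its volume is thus at most $(C\eta)^m$, which is less than half that of the cube for a small absolute constant $\eta$.

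For uniformly distributed $\xi$, the average of $E|\hat\xi_j-\xi_j|$ over $j$ is then at least $\eta^2/8$. With (19) and a small enough $c$, this proves

THEOREM 4. *An estimate that is a measurable function of* $m$ *linear forms in the order statistics has maximal risk at least* $cm^{-(s-1)}$ *on* $\mathcal S_s$. *In particular its maximal risk on* $\mathcal F_\beta\supset\mathcal S_2$ *is at least* $c/m$.

An expression that attains the optimal rate thus needs at least of order $n^{1/(2s+1)}$ non-linear operations on $\mathcal S_s$, and $n^{1/(2\beta+1)}$ on $\mathcal F_\beta$. By (13), the estimate (8), (9) uses the least possible order of linear forms on $\mathcal F_\beta$.

**6. The parameter $M_{p+1}$.** The estimates above rely on $f$ being monotone on each side of the mode. Grenander required a unique maximum but allowed other local maxima. We now show that his powers of $f$ can then be optimal.

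For $\beta\ge2$ let $\mathcal G(\Lambda)$ consist of the continuously differentiable densities on $[0,1]$ with

$$\tfrac12\le f\le\tfrac32,\qquad|f'|\le\Lambda,\qquad f(x)\le f(M)-\kappa|x-M|^\beta.$$

A rational functional of degree $D$ is a ratio $P(f)/Q(f)$, where $P$ and $Q$ are polynomials of degree at most $D$ on every finite-dimensional affine family of densities, and $Q\neq0$ on $\mathcal G(\Lambda)$. An example is $M_D=\int xf^D/\int f^D$. We assume that $\Lambda$ is large and $2\le D\le\Lambda^{1/4}$.

The bound on the slope gives $\int(f/f(M))^D\ge1/(8\Lambda D)$. For every $\varepsilon>0$ it follows that

$$|M_D-M|\le\varepsilon+8\Lambda D\exp(-\tfrac23\kappa D\varepsilon^\beta).$$

Hence $|M_D-M|\le C\min\{1,(D^{-1}\log\Lambda)^{1/\beta}\}$.

Conversely, suppose that some $P/Q$ has error less than

$$\varepsilon=c_0\min\{1,(D^{-1}\log\Lambda)^{1/\beta}\}$$

throughout $\mathcal G(\Lambda)$, where $c_0\le\frac1{20}$. Divide each of $[\frac12-2\varepsilon,\frac12-\varepsilon]$ and $[\frac12+\varepsilon,\frac12+2\varepsilon]$ into $N=\lfloor c\varepsilon\Lambda\rfloor$ equal intervals. Fix a smooth function supported in $(0,1)$, with integral zero and modulus at most 1, which takes the value 1 at a single point and has negative second derivative there. Let $b_1,\dots,b_{2N}$ be its copies on the small intervals, and put

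$$f_y=1+\tfrac12\sum_iy_ib_i,\qquad y\in[0,1]^{2N}.$$

Let $\delta=(4\varepsilon)^\beta$. If one coordinate $y_i\ge\frac12$ exceeds all the others by at least $\delta$, then $f_y\in\mathcal G(\Lambda)$ and its mode lies in the $i$th interval. The polynomial $S(y)=(P-\frac12Q)Q$, evaluated at $f_y$, is then negative if this interval is on the left and positive if it is on the right. Its degree is at most $2D$.

Let $W(t)>0$ be the maximum of $|S|$ on $[0,t]^{2N}$. Take $\frac12\le t\le1-\delta$, and let the maximum be attained at $y^0$. By symmetry we may suppose that $S(y^0)=W(t)$. Raising any one of the $N$ left coordinates of $y^0$ to $t+\delta$ makes $S$ negative.

Now raise each left coordinate to $t+\delta$ independently with probability $v$, and let $\pi(v)$ be the expected value of $S$. This is a polynomial of degree at most $2D$, bounded by $W(t+\delta)$ on $[0,1]$, and $\pi'(0)\le-NW(t)$. Markov's inequality gives

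$$W(t+\delta)\ge\frac N{8D^2}\,W(t).$$

Since $\varepsilon\ge c_0D^{-1/2}$ and $D\le\Lambda^{1/4}$, the factor $N/(8D^2)$ exceeds $\Lambda^{1/4}$ for large $\Lambda$. There is room for at least $1/(4\delta)$ steps between $\frac12$ and 1. On the other hand, Chebyshev's growth bound along rays from the origin gives $W(1)\le6^{2D}W(\frac12)$. Therefore

$$\log\Lambda\le32(\log6)\,D\delta\le32(\log6)(4c_0)^\beta\log\Lambda,$$

which is impossible for small $c_0$. This establishes

THEOREM 5. *Let* $\beta\ge2$, *let* $\Lambda$ *be sufficiently large, and let* $2\le D\le\Lambda^{1/4}$. *The least maximal error with which a rational functional of degree* $D$ *approximates the mode on* $\mathcal G(\Lambda)$ *is of order*

$$\min\{1,(D^{-1}\log\Lambda)^{1/\beta}\}.$$

*This order is attained by* $M_{p+1}$ *with* $p+1=D$.

Unlike Theorems 1 to 4, this result concerns functionals of the exact density, and it leaves open the range $D>\Lambda^{1/4}$. We conjecture that the same lower bound holds for direct estimates. The proof above does not give this, because the unfavourable density it selects would depend on $z$.

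REFERENCES

[1] ARIAS-CASTRO, E., QIAO, W. and ZHENG, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* **16** 2774–2795.

[2] BEIGEL, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Comput. Complexity* **4** 339–349.

[3] BEIGEL, R., REINGOLD, N. and SPIELMAN, D. (1995). PP is closed under intersection. *J. Comput. System Sci.* **50** 191–202.

[4] CHACÓN, J. E. (2020). The modal age of statistics. *Internat. Statist. Rev.* **88** 122–141.

[5] GRENANDER, U. (1965). Some direct estimates of the mode. *Ann. Math. Statist.* **36** 131–138.

[6] HALL, P. (1982). Asymptotic theory of Grenander's mode estimator. *Z. Wahrsch. Verw. Gebiete* **60** 315–334.

[7] HAS'MINSKII, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics* (Hájek Memorial Volume) 91–97. Academia, Prague.

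[8] NEWMAN, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

[9] NISAN, N. and SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[10] ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

[11] SCHRAMM, T. and WEIN, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

[12] VENTER, J. H. (1967). On estimation of the mode. *Ann. Math. Statist.* **38** 1446–1455.
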